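# SETH-Tight Time Bounds for Few-Seed Competitive Influence Maximization with Binding Group Consensus in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group consensus-based competitive linear threshold (GCLT) model of Chen et al. lets a group overturn the opinions of its members. Their algorithms have a data-dependent approximation ratio, and their influence estimators may take quadratic time on a sparse network. We determine how far both can be improved, assuming the randomized Strong Exponential Time Hypothesis (SETH). Fix the number $k\ge1$ of seeds and $0\le a<1$, and count seeds as adopters. On bounded-degree networks with $n$ nodes, the time needed for an $O(n^a)$-approximation is $n^{k+2-a\pm o(1)}$. Thus choosing one seed within a constant factor takes essentially cubic time. Estimating the spread of one *given* seed within a constant factor takes $n^{2-o(1)}$ time. These lower bounds use campaign-specific weights and groups of at most two members who always accept the group's decision. Without consensus, we give algorithms for the same two tasks on bounded-degree networks with running times $\tilde O(n^{k+1-a})$ and $\tilde O(n^{3/2})$. The first is optimal under SETH for $a<1/2$. In that range, binding consensus therefore costs a factor of $n^{1\pm o(1)}$.

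CCS Concepts: • **Information systems** → **Social networks**; • **Theory of computation** → **Problems, reductions and completeness**

Additional Key Words and Phrases: Group Consensus, Competitive Influence Maximization, Influence Estimation, Fine-Grained Complexity

## 1 Introduction

Competing opinions in a social network spread through personal contacts and through collective decisions. Chen et al. [4] combine the two mechanisms in the **group consensus-based competitive linear threshold (GCLT)** model. It extends the **competitive linear threshold (CLT)** model [3, 7] with groups. Once a group decides, each member $v$ accepts the decision with probability $\lambda(v)$, even if $v$ held the opposite opinion.

For **budgeted competitive influence maximization (BCIM)** under this model, they propose the SBG algorithm. It optimizes a submodular upper bound and a submodular lower bound, estimates the spread of the two resulting seed sets, and keeps the better set. Its approximation ratio depends on the instance. At fixed accuracy and confidence, they bound the cost of their forward and reverse estimators by

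$$O\!\left((m+n)\Big(1+\frac{I(S_N)}{I(S)}\Big)\right)\qquad\text{and}\qquad O\!\left(\frac{n^2}{I(S)}\right)\tag{1}$$

respectively [4, Section 5.5]. Here $m$ is the number of edges, $I(S)$ is the spread of the seed set, and $I(S_N)$ is the competitor's spread. Both bounds can be quadratic on a sparse network.

**Our Motivation.** We ask three questions. (1) Can an algorithm that sees the whole network estimate the spread substantially faster than (1)? (2) How much time does a worst-case approximation ratio require? (3) How much of this time is due to group consensus? The NP-hardness proved in [4] answers none of them, since these tasks take randomized polynomial time when the number of seeds is fixed.

**Our Contributions.** All lower bounds assume randomized SETH and allow the two campaigns to have different weights, as the model does. The number $k\ge 1$ of seeds is fixed, and seeds count as adopters. We call consensus *binding* when $\lambda\equiv1$.

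- For $0\le a<1$, an $O(n^a)$-approximation under GCLT requires $n^{k+2-a-o(1)}$ time. This holds with unit costs, bounded degrees, and binding consensus in groups of at most two members (Section 5.2).
- On the same networks, testing whether a given seed has spread at least $n^a$ or polynomially less requires $n^{2-a-o(1)}$ time, for every $0<a<1$. Hence neither bound in (1) can be improved by a polynomial factor (Section 5.3).
- On bounded-degree networks, we attain ratio $4n^a$ in time $\tilde O(n^{k+2-a})$ under GCLT and $\tilde O(n^{k+1-a})$ under CLT. Under CLT we also estimate the spread in time $\tilde O(n^{3/2})$ (Section 6). The exponent $k+1-a$ is optimal for $a<1/2$ (Section 5.4).

Table 1. Time on Bounded-Degree Networks (Lower Bounds Assume SETH)

| Task | CLT | GCLT with binding consensus |
|---|---|---|
| Estimate $I(S)$ within a constant factor | $\tilde O(n^{3/2})$ | $n^{2\pm o(1)}$ |
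| Choose $k$ seeds, ratio $O(n^a)$, $0\le a<1/2$ | $n^{k+1-a\pm o(1)}$ | $n^{k+2-a\pm o(1)}$ |
| Choose $k$ seeds, ratio $O(n^a)$, $1/2\le a<1$ | $\tilde O(n^{k+1-a})$ | $n^{k+2-a\pm o(1)}$ |

## 2 Related Work

### 2.1 Influence Maximization

Kempe et al. [10] introduced the live-edge description of the linear threshold model and proved that its spread is submodular. Reverse sampling gives constant-factor approximations in nearly linear time for fixed $k$ [2, 16], and recent work removes the dependence on $k$ [15, 17]. These results concern one campaign. The estimators in [4] build on Dagum et al. [5], whose lower bounds count samples and do not constrain algorithms that inspect the network.

### 2.2 Competitive and Group-Based Influence Maximization

Borodin et al. [3] showed that competitive threshold objectives need not be submodular. For a broad family of models, they proved it NP-hard to beat the square root of the optimum. He et al. [7] represented CLT by one random parent per node and campaign. The sandwich method is due to Lu et al. [11]. It was applied to competitive thresholds by Pham et al. [14] and to GCLT by Chen et al. [4].

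### 2.3 Conditional Lower Bounds

Bazgan et al. [1] proved parameterized inapproximability for deterministic thresholds. Peng [13] used SETH to bound update times in dynamic influence maximization. Pătraşcu and Williams [12] showed under SETH that finding a dominating set of size $k\ge3$ requires $n^{k-o(1)}$ time.

We borrow several ideas. Letting each chosen node encode a block of variables follows [12]. Attaching a large reward to a hard instance, and using one campaign to block another, are familiar from [10, 3]. We also use a superimposed code [9], namely the Chinese remainder sieve of Eppstein et al. [6].

### 2.4 Our Differences

The direct algorithm pays three factors: $n^k$ seed sets, $n^{1-a}$ simulations per set, and time $n$ per simulation. We show that their whole product is necessary under GCLT. To our knowledge, no superlinear lower bound was known for constant-factor estimation of a competitive threshold spread, and no tight time exponent was known for its approximate maximization.

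Two features of our reduction make this possible. First, part of a satisfiability search is carried out by the diffusion's own random thresholds, which forces the sampling factor. Second, consensus erases the positive opinions used in the computation, so a cascade with tiny final spread can do nearly linear work. Lemma 6.2 shows that this cannot happen under CLT with bounded degrees, once the random choices have been preprocessed.

## 3 Propagation Models and Problem Definition

### 3.1 GCLT Model

A network is a directed graph with $n$ nodes and $m$ edges, a partition of its nodes into groups, and a set $S_N$ of competitor seeds. Edges have nonnegative weights $w^\pm(u,v)$ with $\sum_u w^\pm(u,v)\le1$. Members of a group $C$ have nonnegative weights $w^\pm(v,C)$ with $\sum_{v\in C}w^\pm(v,C)\le1$.

**Definition 1 (GCLT Model [4]).** Every node and every group draws a positive and a negative threshold, independently and uniformly from $(0,1]$. At step $0$, a seed set $S$ disjoint from $S_N$ is positive, $S_N$ is negative, and all other nodes are inactive. Step $s\ge1$ has two phases, both of which measure weights using the states after step $s-1$.

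1. An undecided group decides positively (negatively) if the positive (negative) weight of its members in that state reaches the corresponding threshold. Each member $v$ then independently takes the group's state with probability $\lambda(v)$.
2. A node that is still inactive becomes positive (negative) if the positive (negative) weight of its in-neighbors in that state reaches the corresponding threshold.

Fair coins break ties. The CLT model omits the first phase.

Chen et al. also define a live-edge model, GCLE. There each node and group picks at most one parent per sign, with probabilities given by the weights, and responds when that parent has that sign. Our results hold for GCLE too. In our hard instances, each node and group has at most one nonzero incoming weight per sign, so the two models coincide.

### 3.2 Problem Formulation

Let $X(S)$ be the number of nodes that belong to $S$ or are positive when the process ends, and let $I(S)=\mathbb E[X(S)]$. Counting the seeds ensures $I(S)\ge1$ for nonempty $S$. It changes the spread by at most $|S|$, which does not affect our reductions.

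**Definition 2 ($k$-Seed BCIM).** Every node has cost $1$ and the budget is $k$. The feasible sets are the nonempty sets of at most $k$ nodes outside $S_N$, and $\mathrm{OPT}$ is their largest spread. An $\alpha$-approximation returns a feasible $S$ with $I(S)\ge \mathrm{OPT}/\alpha$ with probability at least $2/3$.

**Hypothesis (Randomized SETH; see [8]).** For every $\epsilon>0$ there is a $\kappa$ such that no bounded-error randomized algorithm decides satisfiability of $\kappa$-CNF formulas with $\nu$ variables in time $O(2^{(1-\epsilon)\nu})$.

Such a formula has $O(\nu^\kappa)$ distinct clauses. The notation $\tilde O$ hides polylogarithmic factors, which may depend on $k$ and $\kappa$. Instances are assumed sufficiently large, and arithmetic on weights has unit cost.

## 4 Checker Networks

This section builds a network in which the seeds spread far only if they satisfy a monotone circuit. Seeds may be placed anywhere, including inside the circuit, so we use $k+1$ copies of it.

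### 4.1 Construction of Checker Networks

Let $N=2^\ell$ and $H=2\ell+1$. A *positive edge* has $(w^+,w^-)=(1,0)$, and a *negative edge* has $(w^+,w^-)=(0,1)$. Unless stated otherwise, every node forms its own group with zero weights. Such a group never decides.

**Cables.** Take a source and at most $N^2$ targets, each with a prescribed *delay* of at least $H$. A positive (negative) *cable* is an out-tree of positive (negative) edges from the source, with new inner nodes, in which each target is a leaf at depth equal to its delay.

To build it, start a path at the source. For each delay $L$ in use, attach a pruned binary tree of depth $2\ell$ to the path at depth $L-2\ell$. The source has one child and every inner node has at most three. The size is of the order of the largest delay plus $\ell$ times the number of targets.

**Zones.** For $i\in[k]$, *spine* $i$ is a path $v_{i,1}\to\cdots\to v_{i,3N}$ of positive edges. For $x\in[N]$, call $v_{i,2x}$ a *tap* and give it a positive edge to a new *detector* $y_{i,x}$. A private negative path of length two leads from a new competitor seed to each detector.

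*Zone* $i$ consists of spine $i$, its detectors, and the middle nodes of their private paths. A seed in zone $i$ *names* $x$ if it is $v_{i,2x-1}$, $v_{i,2x}$, or $y_{i,x}$. A seed names at most one value.

**Checkers.** Let $\Gamma$ be a monotone circuit whose inputs are network nodes. Each gate has the form

$$g=(f_1\vee f_2)\wedge(f_3\vee f_4),$$

where each $f_i$ is an input, an earlier gate, or $0$. Larger conjunctions and disjunctions are built as balanced trees, and an empty disjunction is $0$. Inputs and constants have level $0$. The level of a gate is one more than the largest level of its operands.

Let $D$ be the largest level and $o_1,\dots,o_J$ the output gates. Each gate is assigned a network node as its *clock*. For a parameter $t\ge1$, put

$$\Delta=t+H+5,\qquad T=(D+1)\Delta+J+H.$$

A *checker* for $\Gamma$ consists of the new nodes in the following construction.

1. Each gate has six nodes $b_1,b_2,b_3,b_4,g',g$. They are joined by negative paths $b_1\to b_2\to g'$ and $b_3\to b_4\to g$, and by a positive edge $g'\to g$.
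2. *Guards* $h_1\to\cdots\to h_J$ form a negative path.
3. A negative cable from a new competitor seed reaches $b_1$ and $b_3$ of every level-$j$ gate with delay $j\Delta+1$. It reaches $h_1$ with delay $(D+1)\Delta+1$.
4. A positive cable from each clock reaches $g'$ with delay $j\Delta+4$, for every level-$j$ gate $g$ having that clock.
5. A positive cable from each input or gate $f$ reaches, with delay $H$, every $b_i$ whose operand $f_i$ is $f$. It also reaches $h_i$ with delay $H$ if $f=o_i$.

We build $k+1$ disjoint checkers, numbered $0,\dots,k$, with the same inputs and clocks. Checker $c$ has one more negative cable. It starts at the checker's guard $h_J$ and reaches, with delay $H$, every spine node $v_{i,p}$ with $p\equiv c\pmod{k+1}$.

**Definition 3 (Checker Network).** A checker network consists of these zones and checkers, possibly with further nodes, subject to two conditions.

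- (C1) Inputs and clocks lie outside the checkers, and no further edges enter a zone or a checker.
- (C2) A group containing a competitor seed, a zone node, a guard, or an inner node of a negative cable never decides. A group containing any other checker node can decide only negatively, and only after step $T$.

### 4.2 Properties of Checker Networks

Fix a feasible $S$ and any outcome of the random choices.

**Lemma 4.1.** *In a zone without seeds, no node is ever positive. If zone $i$ contains exactly one seed and $y_{i,x}$ is ever positive, then that seed names $x$. A seed at $v_{i,2x}$ makes $y_{i,x}$ positive by step $1$.*

*Proof.* No positive edge enters a zone from outside, and its groups never decide. This proves the first claim.

Suppose the zone has one seed. If it is a middle node, it activates nothing. Otherwise every middle node is negative at step $1$, so every detector is active by step $2$. A positive detector is then either the seed or has a tap that is positive by step $1$. In both cases the seed names its index. The last claim holds because negative influence cannot reach a detector before step $2$. □

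**Lemma 4.2 (Rejection).** *Give an input of $\Gamma$ the value $1$ exactly when it is ever positive. If all outputs evaluate to $0$, then every spine node that is ever positive lies at most $T+k$ edges downstream of a seed on its spine.*

*Proof.* Some checker $c$ contains no node of $S$. We show by induction on the level $j$ that a gate of value $0$ is never positive in this checker.

Suppose $f_1=f_2=0$. These operands are never positive, so neither are $b_1$ and $b_2$. Negative influence therefore reaches $g'$ at step $j\Delta+3$, while the clock cannot reach it before step $j\Delta+4$. By (C2), $g'$ stays negative, so $g$ is never positive. If instead $f_3=f_4=0$, the same argument makes $g$ negative at step $j\Delta+3$.

Hence no guard of checker $c$ is ever positive, and its guard $h_J$ becomes negative at step $T-H$. Every spine node with position congruent to $c$ is thus active by step $T$, and none becomes positive later. Positive influence travels along a spine at one edge per step. Among the positions at distances $T+1,\dots,T+k+1$ from a seed, one is congruent to $c$, so the influence of that seed goes no farther than $T+k$. □

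**Lemma 4.3 (Acceptance).** *Suppose $S$ consists of taps. Then no spine node is negative before step $T$. Give the value $1$ to some inputs that become positive by step $t$, and $0$ to the other inputs. Evaluate $\Gamma$, forcing to $0$ every gate whose clock has not become positive by step $t$. If some output evaluates to $1$, then no spine node is ever negative.*

*Proof.* Negative influence reaches a spine only through a guard path, which takes $T$ steps in total. This proves the first claim.

Inner nodes of positive cables have no negative in-edges, so by (C2) these cables deliver on time up to step $T$. We show by induction that, in every checker, an input or gate of level $j$ and value $1$ becomes positive by step $t+j\Delta+5$. This holds for inputs.

For a gate of value $1$, one of $f_1,f_2$ and one of $f_3,f_4$ have value $1$. The corresponding nodes $b_i$ are positive by step

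$$t+(j-1)\Delta+5+H=j\Delta,$$

before the negative cable arrives. Both negative paths of the gate are therefore blocked through step $T$. The clock makes $g'$ positive by step $t+j\Delta+4$, and $g$ follows one step later.

An output $o_i$ of value $1$ thus makes $h_i$ positive by step $(D+1)\Delta$, again before negative influence arrives. By (C2), $h_i$ stays positive. So in every checker, $h_J$ is never negative. □

## 5 Lower Bounds

In each reduction, the variables of a $\kappa$-CNF formula $\varphi$ are split into blocks. The first $k$ blocks have $\ell$ variables each, and we identify the assignments of each with $[N]$. A seed set is *good* if it has one seed in every zone, these seeds name values $x_1,\dots,x_k$, and $(x_1,\dots,x_k)$ extends to a satisfying assignment.

### 5.1 Construction under the GCLT Model

**Lemma 5.1.** *Let $\varphi$ have $\nu=(k+1)\ell+r$ variables, where $0\le r\le\ell$, and put $R=2^r$. In time $\tilde O(N)$ one can build a GCLT network with $N\le n=\tilde O(N)$, in-degrees at most $2$, out-degrees at most $k+3$, groups of size at most $2$, and $\lambda\equiv1$, such that:*

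1. *if $\varphi$ is satisfiable, some set of $k$ taps has spread at least $N/R$;*
2. *every feasible set that is not good has spread $\tilde O(1)$.*

*Proof.* Write an assignment as $(x_1,\dots,x_k,z,u)\in[N]^k\times[R]\times[N]$. The seeds will choose the $x_i$, the random thresholds will choose $z$, and the circuit will try every $u$. Put $t=2\ell+H$.

*The clock.* Build a complete binary tree whose leaves are the taps of spine $1$. For each inner node $v$ with children $v_0,v_1$, add a helper $v'$ and positive edges $v_0\to v$ and $v_1\to v'$. Make $C=\{v,v'\}$ a group whose only nonzero weight is $w^+(v',C)=1$.

Then $v$ is positive at most two steps after either child is. A seed at a tap of spine $1$ therefore makes the root $\sigma$ positive by step $2\ell$. This root is the clock of every gate.

*The coins.* A positive cable of delay $H$ leads from $\sigma$ to new nodes $\xi_1,\dots,\xi_R$. We lower the positive weight of the last edge into each $\xi_z$ to $1/R$. Call $\xi_z$ *live* if its positive threshold is at most $1/R$. A coin can be positive only if it is live or a seed. Coins are live independently, so

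$$\Pr[\text{more than }\ell\text{ coins are live}]\le\binom R{\ell+1}R^{-\ell-1}\le\frac1{(\ell+1)!}\le\frac1N.\tag{2}$$

*The buckets.* Two live coins could together assert both literals of a variable, so we must separate them. A *bucket* is a residue class in $[R]$ modulo one of the first $\ell^2$ primes. There are $\tilde O(1)$ buckets.

Let $z\in A\subseteq[R]$ with $|A|\le\ell$. The product $\prod_{z'\in A\setminus\{z\}}|z-z'|$ is less than $2^{\ell^2}$, so one of these primes does not divide it. Hence

$$\text{some bucket }\beta\text{ satisfies }\beta\cap A=\{z\}.\tag{3}$$

*The circuit.* The inputs are the detectors and the coins. Let $Y_i=\bigvee_x y_{i,x}$. For a bucket $\beta$ and $u\in[N]$, obtain $\varphi_{\beta,u}$ from $\varphi$ as follows.

- Delete the clauses satisfied by $u$, and delete the remaining literals of the last block.
- Replace each literal of block $i\le k$ by the disjunction of the $y_{i,x}$ for which $x$ satisfies it.
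- Replace each literal of the coin block by the disjunction of the $\xi_z$ for which $z\in\beta$ satisfies it.
- Take the conjunction of the resulting clauses and $Y_1,\dots,Y_k$.

The only output is

$$o=\bigvee_{z\in[R]}\Big(\xi_z\wedge\bigwedge_{\beta\ni z}A_\beta\Big),\qquad A_\beta=\bigvee_{u\in[N]}\varphi_{\beta,u}.$$

We compute each $A_\beta$ once and share the disjunctions for literals among all $u$. The circuit then has $\tilde O(N)$ gates and depth $O(\ell)$. Thus $T=O(\ell^2)$.

*The erasers.* Call a node *temporary* if it is a coin, one of the six nodes of a gate, or an inner node of a positive cable. For each temporary node $v$, add a private negative path of length $T$ from a new competitor seed to a new node $e_v$. Make $C=\{v,e_v\}$ a group whose only nonzero weight is $w^-(e_v,C)=1$. Unless this path contains a node of $S$, the group decides at step $T+1$, and $v$ is negative from then on.

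This is a checker network with the stated size, degrees, and groups.

*Proof of (1).* Let $(x_1,\dots,x_k,z,u)$ satisfy $\varphi$, and seed the taps $v_{i,2x_i}$. With probability $1/R$, the coin $\xi_z$ is live. In that case $\xi_z$, the clock, and all $y_{i,x_i}$ become positive by step $t$.

Setting exactly these inputs to $1$ gives $\varphi_{\beta,u}=1$ for every $\beta\ni z$, so $o=1$. By Lemma 4.3, the last $N$ nodes of spine $1$ become positive and stay positive.

*Proof of (2).* Let $S$ be feasible and not good, and suppose at most $\ell$ coins are live. Evaluate the circuit as in Lemma 4.2. We claim that $o=0$.

Otherwise all $Y_i$ equal $1$. By Lemma 4.1, every zone contains a seed. So each zone contains exactly one, and there are no seeds elsewhere. The only positive detector of zone $i$ is $y_{i,x_i}$, where $x_i$ is named by its seed, and every positive coin is live.

Choose $z$ witnessing $o=1$. By (3), some bucket $\beta$ contains $z$ and the index of no other live coin. Then $\varphi_{\beta,u}$ evaluates to $\varphi(x_1,\dots,x_k,z,u)$ for every $u$. Since $A_\beta=1$, the set $S$ is good, a contradiction.

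By Lemma 4.2, at most $k(T+k+1)=O(\ell^2)$ spine nodes are ever positive. Apart from these and the seeds, the final positive nodes are:

- at most one detector for each positive tap;
- at most $2\ell$ clock-tree nodes and helpers for each positive tap or seed;
- at most $k+1$ guards;
- at most $k$ temporary nodes, namely those whose private path contains a seed.

No other node has a positive in-edge or a group that can decide positively. Thus $X(S)=O(\ell^3)$. Together with (2), this gives $I(S)\le O(\ell^3)+n/N=\tilde O(1)$. □

### 5.2 Hardness of Seed Selection

**Theorem 5.1.** *Assume randomized SETH. Fix $k\ge1$, $0\le a<1$, and $\epsilon>0$. Then $k$-seed BCIM under GCLT has no $O(n^a)$-approximation with running time $O(n^{k+2-a-\epsilon})$. This holds even with in-degrees at most $2$, out-degrees at most $k+3$, groups of size at most $2$, and $\lambda\equiv1$.*

*Proof.* We may assume $\epsilon<1-a$. Apply Lemma 5.1 with

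$$r=\lfloor(1-a-\epsilon/2)\ell\rfloor,\tag{4}$$

adding $O(k)$ unused variables to $\varphi$ so that $\nu$ has the required form. Run the supposed algorithm. Test whether its output is good by trying all $(z,u)$, in time $\tilde O(RN)$.

If $\varphi$ is unsatisfiable, no set is good. If it is satisfiable, then $\mathrm{OPT}\ge N^{a+\epsilon/2}$. With probability at least $2/3$, the output then has spread at least $N^{\epsilon/2-o(1)}$, so it is good.

Since $2^\nu\ge N^{k+2-a-\epsilon/2}/2$ and $\nu\le(k+2)\ell$, we have decided satisfiability in time

$$\tilde O\big(N^{k+2-a-\epsilon}\big)\le\tilde O\big(2^\nu N^{-\epsilon/2}\big)\le\tilde O\big(2^{(1-\epsilon/(2k+4))\nu}\big).\tag{5}$$

The saving in the exponent does not depend on $\kappa$, which contradicts SETH. □

### 5.3 Hardness of Influence Estimation

**Theorem 5.2.** *Assume randomized SETH. Fix $0<a'<a<1$ and $\epsilon>0$. Given a GCLT network and a node $v$, no bounded-error algorithm distinguishes $I(\{v\})\ge n^a$ from $I(\{v\})\le n^{a'}$ in time $O(n^{2-a-\epsilon})$. This holds under the restrictions of Theorem 5.1 with $k=1$.*

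*Proof.* Assume $\epsilon<1-a$, and apply Lemma 5.1 with $k=1$ and (4). Run the supposed algorithm on each of the $N$ taps, stopping it at its time bound and taking the majority of $O(\ell)$ repetitions.

If $\varphi$ is satisfiable, some tap has spread at least $N^{a+\epsilon/2}\ge n^a$. Otherwise every tap has spread $\tilde O(1)\le n^{a'}$. This decides satisfiability in time $\tilde O(N^{3-a-\epsilon})$, and (5) applies. □

The exponent is tight, because $O(n^{1-a})$ linear-time simulations separate the two cases.

**Corollary 5.1.** *Assume randomized SETH and fix $\epsilon>0$. On the networks of Theorem 5.2, neither of the following tasks can be done with bounded error in time $O(n^{2-\epsilon})$:*

1. *estimating the spread of a given seed within a constant factor;*
2. *identifying the better of two given seeds whose spreads differ by a factor of at least $2$.*

*Proof.* Assume $\epsilon<1$, and take $a=\epsilon/2$ and $a'=a/4$. An estimator separates the two cases of Theorem 5.2 directly. For the second task, add a disjoint positive path with $\lceil n^{a/2}\rceil$ nodes and compare its first node with $v$. In both cases the time is $O(n^{2-a-\epsilon/2})$. □

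Both bounds in (1) are $O(n^2)$ on these networks, so neither can be lowered by a factor $n^\epsilon$. The second task is the final comparison of SBG, applied to an arbitrary pair of candidates.

### 5.4 Hardness without Group Consensus

Without erasers, the positive nodes of the circuit count toward the spread. We therefore use many small circuits, of which a seed can start only a few.

**Theorem 5.3.** *Assume randomized SETH. Fix $k\ge1$, $0\le a<1/2$, and $\epsilon>0$. Then $k$-seed BCIM under CLT has no $O(n^a)$-approximation with running time $O(n^{k+1-a-\epsilon})$, even with in-degrees at most $2$ and out-degrees at most $k+3$.*

*Proof.* Assume $\epsilon<1/2-a$. Put $r=\lceil(1-a-\epsilon/2)\ell\rceil$ and $W=2^r$, so that $N/W\le W\le N$. Pad $\varphi$ to $\nu=k\ell+r$ variables, and write an assignment as $(x_1,\dots,x_k,u)$ with $u\in[W]$.

*The circuit.* Cut the first $2N$ nodes of every spine into $N/W$ *segments* of $2W$ nodes, and put $t=2W$. The inputs are the detectors. Each gate belongs to a segment, and its clock is the last node of that segment.

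A segment of spine $i$ computes $2\ell+1$ *local results*. One is the disjunction of all its detectors. For each literal of block $i$, another is the disjunction of those of its detectors $y_{i,x}$ for which $x$ satisfies the literal.

Each segment of spine $1$ has further gates. These take disjunctions of local results over the segments of each spine, obtaining $Y_1,\dots,Y_k$ and all literals of the first $k$ blocks. They then compute an output $\bigvee_{u\in[W]}\varphi_u$, where $\varphi_u$ is defined like $\varphi_{\beta,u}$ but without a coin block.

Every segment has $\tilde O(W+N/W)=\tilde O(W)$ gates. Moreover $D=O(\ell)$, $J=N/W$, and $T=\tilde O(W)$. The checker network has $n=\tilde O(N)$ nodes and the stated degrees, and it is built in time $\tilde O(N)$. None of its groups ever decides.

*Satisfiable formulas.* Seed the taps of a satisfying assignment. The corresponding detectors, and the clocks of the $k$ seeded segments, become positive by step $t$. The gates of these segments suffice to make an output equal to $1$. Lemma 4.3 gives $\mathrm{OPT}\ge N$.

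*Sets that are not good.* Evaluate the circuit as in Lemma 4.2. An output of value $1$ forces all $Y_i=1$. As before, there is then one seed per zone, naming some $x_i$, and some $u$ completes a satisfying assignment. So all outputs are $0$ if $S$ is not good. The positive spine nodes then lie in $k$ intervals of length $\tilde O(W)$, which meet $\tilde O(1)$ segments.

The *territory* of a segment is the set of nodes reachable from it by positive paths that leave the spine at their first edge. It consists of the segment's detectors, its clock cables, its nodes $g'$ and $g$, and the cables leaving its detectors and gates, together with their targets. Only the local results feed other segments, and each has $O(N/W)$ such targets. A territory therefore has $\tilde O(W)$ nodes.

Every node outside the spines that has a positive out-edge lies in a territory, and no positive edge leaves a territory. Hence $X(S)=\tilde O(W)$ in every outcome.

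*Deciding satisfiability.* For satisfiable $\varphi$, an $O(n^a)$-approximation has spread at least $N^{1-a-o(1)}$. This exceeds $\tilde O(W)$, so the set is good. Testing goodness takes time $\tilde O(W)$. The total time is $\tilde O(N^{k+1-a-\epsilon})\le\tilde O(2^\nu N^{-\epsilon/2})$, which contradicts SETH as in (5). □

## 6 Matching Algorithms

### 6.1 Enumeration with a Random Cutoff

A *world* fixes all random choices of the diffusion. Let $F\le n^k$ be the number of feasible sets, let $L=\lceil\log_2n\rceil$, and let $4\le\alpha\le n$.

Algorithm 1 evaluates all feasible sets on shared worlds. It may stop at a random point, measured by the total spread observed so far. This bounds the total spread that is ever simulated, and the stopping point is unlikely to belong to a poor set.

**Algorithm 1: Enumeration with a Random Cutoff**

1. For $\tau=n/2,\ n/4,\dots$, while $2\tau>\alpha$:
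   - (a) Draw $K=\lceil36(k+2)n\ln n/\tau\rceil$ independent worlds.
   - (b) Put $Q=\lceil40LFK\tau/\alpha\rceil$, draw $q$ uniformly from $[Q]$, and set a counter to $0$.
   - (c) For each feasible $S$ and each world, in a fixed order, compute $X(S)$ and add it to the counter. If the counter is at least $q$, return $S$.
   - (d) If some set has empirical mean $\hat I(S)\ge3\tau/4$, return it.
2. Return any feasible set.

**Lemma 6.1.** *Algorithm 1 is an $\alpha$-approximation. It uses $\tilde O(n/\alpha)$ worlds, and the values $X(S)$ that it computes sum to $\tilde O(n^{k+1}/\alpha)$.*

*Proof.* By the Chernoff bound, the average of $K$ independent variables in $[0,1]$ with mean $\mu$ deviates from $\mu$ by at least $x$ with probability at most $2\exp(-Kx^2/(2\mu+x))$. Apply this to $X(S)/n$ and take a union bound. Except with probability $2L/n^2$, all sets in all of the at most $L$ rounds satisfy

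$$|\hat I(S)-I(S)|\le\tfrac14\max\{I(S),\tau\}.\tag{6}$$

Call $S$ *poor* in a round if $I(S)<2\tau/\alpha$. If step (c) ran to completion, poor sets would add at most $2FK\tau/\alpha$ to the counter in expectation. Since $q$ is independent of the worlds, step (c) returns a poor set with probability at most $2FK\tau/(\alpha Q)\le1/(20L)$.

Assume that (6) holds and that step (c) never returns a poor set. This has probability at least $2/3$. The inequality $\mathrm{OPT}\le2\tau$ holds initially. If a round returns nothing, (6) gives $\mathrm{OPT}<\tau$, so the inequality survives the halving of $\tau$.

A set returned in step (c) has spread at least $2\tau/\alpha\ge\mathrm{OPT}/\alpha$. By (6), a set returned in step (d) has spread at least $\tau/2\ge\mathrm{OPT}/4$. In step 2 we have $\mathrm{OPT}\le\alpha$, and every feasible set has spread at least $1$.

Finally, each round has $K=\tilde O(n/\alpha)$, and its counter never exceeds $Q+n=\tilde O(n^{k+1}/\alpha)$. □

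### 6.2 Simulation without Group Consensus

Under CLT, a world may be given by tie coins and independent parents $p^+(v)$ and $p^-(v)$. Here $p^\pm(v)=u$ with probability $w^\pm(u,v)$, and the parent is absent with the remaining probability [10, 7].

To see this, note that opinions never change. Suppose the weight of one sign at an inactive node rises from $A$ to $A'$. In both descriptions, the node is triggered with conditional probability $(A'-A)/(1-A)$, independently over nodes and signs.

**Lemma 6.2.** *Consider a CLT network with out-degrees at most $d$, where $d\ge1$. After $\tilde O(n)$ preprocessing of a world, the value $X=X(S)$ can be computed for any $S$ in time $\tilde O(X\min\{d,\sqrt n\})$.*

*Proof.* The nodes from which following $p^-$ leads to $S_N$ form a forest rooted at $S_N$. Let $\operatorname{dep}(v)$ be the depth of $v$, or $\infty$ outside the forest. Put $e(v)=\operatorname{dep}(v)$ if the tie coin of $v$ favors the positive sign, and $e(v)=\operatorname{dep}(v)-1$ otherwise.

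Let $v\notin S\cup S_N$, and suppose $p^+(v)$ turns positive at step $s-1$. Step $s$ is the only step at which $v$ can turn positive. We claim that it does so exactly when

- (a) $s\le e(v)$, or
- (b) a proper ancestor of $v$ in the forest is positive by step $s-1$.

Negative influence can reach $v$ only at step $\operatorname{dep}(v)$. For $v$ in the forest, it does so exactly when no proper ancestor is ever positive. Thus either condition suffices.

Conversely, suppose $v$ turns positive and $s>e(v)$. Then $s\ge\operatorname{dep}(v)$, and some proper ancestor is positive at some time. The highest such ancestor $u$ is reached by negative influence at step $\operatorname{dep}(u)$. It must therefore be positive by step $\operatorname{dep}(u)\le s-1$, which proves the claim.

Number the forest in preorder, so that the proper descendants of each node form an interval. Keep the union of the intervals of positive nodes in a balanced search tree. Each positive node has at most $d$ children under $p^+$, and each child is tested in logarithmic time. This gives $\tilde O(dX)$.

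For the other bound, sort each node's $p^+$-children outside $S_N$ by $e$. Also sort those in the forest by preorder number. The first list yields the children satisfying (a). In the second list, one range search per positive node yields those satisfying (b).

Every reported child is a seed or turns positive, and it is reported at most $X+1$ times. The cost is thus $\tilde O(X^2)$. Once more than $\sqrt n$ positive nodes have been found, restart with a direct $O(n)$ simulation of the same world. The total is $\tilde O(\min\{X^2,n\})\le\tilde O(X\sqrt n)$. □

### 6.3 Complexity Analysis

**Theorem 6.1.** *Fix $k\ge1$, and let $4\le\alpha\le n$. Then $k$-seed BCIM has an $\alpha$-approximation with running time*

1. *$\tilde O((m+n)\,n^{k+1}/\alpha)$ under GCLT, for arbitrary groups and $\lambda$;*
2. *$\tilde O(m+\min\{d,\sqrt n\}\,n^{k+1}/\alpha)$ under CLT with out-degrees at most $d$.*

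*Proof.* Under GCLT, and likewise GCLE, each group decides at most once and each node changes state at most twice. A simulation therefore takes $O(m+n)$ time. By Lemma 6.1 there are $\tilde O(n^{k+1}/\alpha)$ simulations.

Under CLT, first compute prefix sums of the incoming weights in time $O(m+n)$. Each world is then drawn and preprocessed in time $\tilde O(n)$, for a total of $\tilde O(n^2/\alpha)$. Lemmas 6.1 and 6.2 bound the cost of the simulations. □

For bounded degrees and $\alpha=4n^a$, these bounds match Theorem 5.1 and, when $a<1/2$, Theorem 5.3. The quadratic barrier for estimation also disappears without consensus.

**Theorem 6.2.** *Under CLT with out-degrees at most $d$, let $S$ be a nonempty seed set and let $0<\epsilon,\delta<1$. With probability at least $1-\delta$, one can estimate $I(S)$ within a factor $1\pm\epsilon$ in time $\tilde O(d\,n^{3/2}\epsilon^{-2}\ln(2/\delta))$.*

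*Proof.* Compute the prefix sums once. In each simulation, draw parents and tie coins only when they are needed, and remember them.

To test (a) and (b) for $v$ at step $s$, follow $p^-$ from $v$ for at most $s$ edges. If $S_N$ is not reached, then $\operatorname{dep}(v)>s$ and (a) holds. Otherwise the depth and all ancestors of $v$ are known.

At least $s$ nodes are already positive when this test is made, so a simulation costs $\tilde O(dX^2)$. Once more than $\sqrt n$ nodes are positive, complete the world and simulate it directly. The cost is then $\tilde O(d\sqrt n\,X)$.

We now use the stopping rule theorem of Dagum et al. [5]. Draw independent copies of a $[0,1]$-valued variable with positive mean until their sum reaches

$$\Upsilon=1+4(e-2)(1+\epsilon)\ln(2/\delta)/\epsilon^2.$$

With probability at least $1-\delta$, the ratio of $\Upsilon$ to the number of draws is within a factor $1\pm\epsilon$ of the mean. Apply this to $X/n$. The simulated values of $X$ sum to at most $n(\Upsilon+1)$, which gives the stated time. □

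## 7 Conclusion

Under randomized SETH, for fixed $k$ and $0\le a<1$, the time exponent for an $O(n^a)$-approximation under GCLT on bounded-degree networks is exactly $k+2-a$. The estimation bounds of Chen et al. admit no polynomial improvement in general. Removing consensus lowers the selection exponent by exactly one for $a<1/2$, and by at least one otherwise.

Three limitations remain. First, the extra factor of $n$ is proved for $\lambda\equiv1$. For a fixed $0<\lambda<1$, our erasers would leave a constant fraction of the temporary positive nodes, and we do not know the exponent. Second, our instances use different weights for the two campaigns, so they do not settle the degree-based weights used in the experiments of [4]. Third, we do not determine the exact CLT exponents for estimation, or for seed selection with $a\ge1/2$.

## References

[1] C. Bazgan, M. Chopin, A. Nichterlein, and F. Sikora. 2013. Parameterized approximability of maximizing the spread of influence in networks. In *COCOON*, 543–554. arXiv:1303.6907.

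[2] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. 2014. Maximizing social influence in nearly optimal time. In *SODA*, 946–957.

[3] A. Borodin, Y. Filmus, and J. Oren. 2010. Threshold models for competitive influence in social networks. In *WINE*, 539–550.

[4] G. Chen, W. Jiang, K. Li, J. Wang, J. Wu, and K.-L. Tan. 2025. Integrating group consensus for competitive influence maximization in OSNs. *ACM Transactions on Knowledge Discovery from Data* 19, 9, Article 174.

[5] P. Dagum, R. Karp, M. Luby, and S. Ross. 2000. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing* 29, 5, 1484–1496.

[6] D. Eppstein, M. T. Goodrich, and D. S. Hirschberg. 2007. Improved combinatorial group testing algorithms for real-world problem sizes. *SIAM Journal on Computing* 36, 5, 1360–1375.

[7] X. He, G. Song, W. Chen, and Q. Jiang. 2012. Influence blocking maximization in social networks under the competitive linear threshold model. In *SDM*, 463–474.

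[8] R. Impagliazzo and R. Paturi. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62, 2, 367–375.

[9] W. H. Kautz and R. C. Singleton. 1964. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10, 4, 363–377.

[10] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *KDD*, 137–146.

[11] W. Lu, W. Chen, and L. V. S. Lakshmanan. 2015. From competition to complementarity: Comparative influence diffusion and maximization. *Proceedings of the VLDB Endowment* 9, 2, 60–71.

[12] M. Pătraşcu and R. Williams. 2010. On the possibility of faster SAT algorithms. In *SODA*, 1065–1075.

[13] B. Peng. 2021. Dynamic influence maximization. arXiv:2110.12602.

[14] C. V. Pham, H. V. Duong, H. X. Hoang, and M. T. Thai. 2019. Competitive influence maximization within time and budget constraints in online social networks: An algorithmic approach. *Applied Sciences* 9, 11, 2274.

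[15] S. Seddighin. 2026. Maximizing social influence in almost linear time. arXiv:2609.36236.

[16] Y. Tang, X. Xiao, and Y. Shi. 2014. Influence maximization: Near-optimal time complexity meets practical efficiency. In *SIGMOD*, 75–86.

[17] Z. Zhang. 2026. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.
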